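# Dynamic traffic assignment with periodic planning horizon: an exact condition for the existence of user equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when a road network with periodic demands and capacities has a periodic dynamic user equilibrium. The model is in continuous time and has no spillback. The running time of an arc is a continuous function of the number of cars on it, and cars leave in First-In-First-Out order through a bottleneck, which may be a fixed-time signal. The network may have cycles and any number of origin-destination pairs. Travelers choose routes and, under a slope condition on schedule costs, may also choose departure times. When running times are bounded, as in the point-queue model, a periodic equilibrium exists if and only if the demand of one period can be routed as a static flow within the capacities of one period. No spare capacity is needed. The affine whole-link model obeys the same criterion with strict inequalities. For given departure times, the criterion also decides whether a system optimum exists. Finally, finding a periodic flow is shown to be PPAD-hard, even for point queues with fixed routes and arbitrarily light average load.

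**Keywords** Dynamic traffic assignment · Periodic planning horizon · User equilibrium · Fixed-time signals

## 1 Introduction

In the decades following the work of Merchant and Nemhauser [13], the existence of dynamic user equilibria has been established for many traffic models (see, e.g. [5, 9, 14, 21, 23]). These results start from an empty network. Nahapetyan and Lawphongpanich [16] pointed out that real networks are never empty and that data on the cars already present are seldom available. They proposed to close the planning horizon into a circle, so that the cars remaining at its end are the ones present at its beginning. They proved that their discrete-time system optimal model is feasible when the arc bounds are large and the demand can be routed on an acyclic subgraph. Their theorem does not address the First-In-First-Out (FIFO) condition or user equilibrium.

Other papers on recurrent traffic fall into two groups. The first keeps the demand constant. Steady states are then reached by equilibria with one origin-destination (OD) pair [6, 18] and by FIFO fluid networks with fixed routes, a common service rate at each queue and spare capacity [2]. The second group allows periodic data. Scarsini et al. [20] study atomic players with one OD pair, and Köhler and Strehler [11] optimize flows and signals in a cyclically expanded network. Muralidharan et al. [15] show that a signalized network with fixed turning proportions and spare capacity has a unique periodic trajectory (see also [10]). We know of no earlier existence theorem for periodic user equilibria in general networks.

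Two obstacles separate the periodic problem from the usual one. First, the standard proofs load the network forward in time and treat the resulting travel times as a continuous function of the departure rates. A circle has no first instant, and Sect. 5 shows that the same departure rates can have exponentially many isolated loadings. Second, a queue may hold the traffic of many periods, so the demand of one period does not bound the delays.

This paper shows that existence is nevertheless a static question. For bounded running times and for the affine model of Friesz et al. [7], a periodic equilibrium exists exactly when the totals over one period satisfy a system of linear inequalities (Theorem 1). The peaks of the demand, the offsets of the signals and the cycles of the network play no role. The proof takes a fixed point in the route choices and the loading together, with a price-setting agent in the manner of Arrow and Debreu [1] who chooses the standing queues. Without spare capacity, the queues obtained in this way may diverge. We then use a property that a linear horizon lacks: lengthening a delay by a whole period does not change any flow.

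Our model is a continuous-time counterpart of the one in [16]. It enforces FIFO through an exit capacity, much as mesoscopic simulators do (see, e.g. [3]). Queues take no space, and all data share one period. We do not claim that traffic starting from another state converges to a periodic one.

In what follows, Sect. 2 describes a single arc. Section 3 formulates the assignment problems and proves the existence theorem. Section 4 bounds the delay in equilibrium and shows why some restriction on the running times is needed. Section 5 treats the complexity of finding a periodic flow, and Sect. 6 concludes.

## 2 Arcs on a periodic planning horizon

Fix a period $T>0$. A *profile* is a nonnegative, $T$-periodic, locally integrable function $f$ on $\mathbb R$. Its *volume* is $|f|=\int_0^Tf$, and its *cumulative* is $F(t)=\int_0^tf$. Profiles are said to converge when their cumulatives converge locally uniformly. By the Arzelà–Ascoli theorem, the profiles lying below a given profile form a compact convex set.

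An arc has a continuous *running time* $\phi:[0,\infty)\to(0,\infty)$ and an *exit capacity* $\nu$. The latter is a bounded profile with volume $c>0$ and cumulative $C$, and it may vanish during red phases. A car entering at time $t$ receives a position $\sigma(t)$ in the order of service and leaves at time
$$\theta(t)=\max\{t':C(t')\le\sigma(t)\}.$$
Thus, a car whose turn comes exactly at the end of a green phase waits for the next one. If the inflow is the profile $u$, with cumulative $U$, the *load* of the arc is
$$x(t)=\int_{-\infty}^t u(s)\,\mathbf 1[\theta(s)>t]\,ds .$$
The pair $(u,\sigma)$ is a *periodic state* if $\sigma$ is continuous, $\sigma(t+T)=\sigma(t)+c$, and
$$\sigma(t)\ge C\big(t+\phi(x(t))\big)\quad\text{for all }t,\tag{1}$$
$$\sigma-U\text{ is nondecreasing},\tag{2}$$
$$\sigma-U\text{ is constant on every open interval on which (1) is strict}.\tag{3}$$
Condition (1) is equivalent to $\theta(t)\ge t+\phi(x(t))$. Condition (2) imposes FIFO and the exit capacity, and (3) rules out any further holding of cars. The map $\theta$ is nondecreasing and satisfies $\theta(t+T)=\theta(t)+T$.

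Let $f\le u$ be a part of the inflow. By (2), $F=\hat F\circ\sigma$ for a unique nondecreasing 1-Lipschitz function $\hat F$. In particular, every level set of $\sigma$ carries zero flow. The set $\{\theta\le t\}$ lies between $\{\sigma<C(t)\}$ and $\{\sigma\le C(t)\}$. Hence the *outflow* of $f$, i.e., the image of $f(t)\,dt$ under $\theta$, has cumulative $\hat F\circ C$ up to a constant. It is a profile of volume $|f|$ bounded by $\nu$. Likewise,
$$x=U-\hat U\circ C,\qquad\text{and so}\qquad x(\theta(t))=U(\theta(t))-U(t).\tag{4}$$

Two facts will be used repeatedly. Neither requires (1) or (3).

- **(F1)** For an integer $n$, adding $nc$ to $\sigma$ adds $nT$ to $\theta$ and leaves every outflow unchanged.
- **(F2)** The function $\hat F\circ C$ depends continuously on $(F,\sigma,C)$ under locally uniform convergence. This follows from $|\hat F_j(\sigma(t))-\hat F(\sigma(t))|\le|\sigma_j(t)-\sigma(t)|+|F_j(t)-F(t)|$.

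The first lemma is a periodic form of the reflection formula of queueing theory (see, e.g. [12]).

**Lemma 1** *Let $d$ be positive, continuous and $T$-periodic. A continuous $\sigma$ with $\sigma(t+T)=\sigma(t)+c$ satisfies* (1)–(3), *with $d(t)$ in place of $\phi(x(t))$, if and only if $|u|\le c$ and*
$$\sigma(t)=U(t)+\max_{t-T\le s\le t}\big[C(s+d(s))-U(s)\big]+qc,\tag{5}$$
*where $q\ge0$, and $q=0$ if $|u|<c$. When $|u|<c$, condition* (1) *is an equality at some time.*

*Proof* Let $b(s)$ be the expression in brackets and let $w=\sigma-U$. Both functions increase by $c-|u|$ over a period, so (2) forces $|u|\le c$. The maximum in (5) is then the running maximum $\max_{s\le t}b(s)$.

If $|u|=c$, conditions (1)–(3) say that $w$ is a constant no smaller than $\max b$. If $|u|<c$, conditions (1) and (2) give $w(t)\ge\max_{s\le t}b(s)$. Because $w$ is not constant on $[t-T,t]$, condition (3) yields a last time $s$ in this interval with $w(s)=b(s)$, and then $w(t)=b(s)$. Conversely, the running maximum is nondecreasing and is constant on each interval where it exceeds $b$. □

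The number $q$ measures a standing queue, in periods. For a periodic state, write $X=|u|$ and $D=\inf_t(\theta(t)-t)$.

**Lemma 2** *Every periodic state has the following properties.*

(a) *$D\le\theta(t)-t\le D+T$ and $x(t)\le X(D+2T)/T$ for all $t$.*

(b) *Suppose that $\phi(w)\le\alpha+w/\kappa$ for all $w$, where $\kappa>0$. If $X<c$ or $\kappa T\le c$, then*
$$D\le\frac{X}{\kappa T}\,D+\alpha+3T.\tag{6}$$

(c) *If $\gamma$ is a number with $w/\phi(w)<\gamma$ for all $w$, then $X<\gamma T$.*

*Proof* (a) For $t_0\le t\le t_0+T$, we have $\theta(t)-t\le\theta(t_0)+T-t_0$. This gives the first claim. The cars present at time $t$ entered during $[t-D-T,t]$, which gives the second.

(b) The inequality is trivial if $X\ge\kappa T$. Otherwise $X<c$ under either hypothesis, so (1) is an equality at some $t$. Since $C$ increases over every period, $\theta(t)\le t+\phi(x(t))+T$. Part (a) now gives $D\le\alpha+T+\frac X{\kappa T}(D+2T)$, and (6) follows.

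(c) Let $t_0=0$ and $t_{n+1}=\theta(t_n)$. The load is bounded, so the steps $t_{n+1}-t_n$ are bounded above and away from zero. By (4) and (1),
$$\sum_{n=1}^Nx(t_n)=U(t_N),\qquad\sum_{n=1}^N\phi(x(t_n))\le t_{N+1}-t_1.\tag{7}$$
By compactness, $x(t)\le\gamma'\phi(x(t))$ for all $t$ and some $\gamma'<\gamma$. Dividing (7) by $t_N$ and letting $N\to\infty$ gives $X/T\le\gamma'$. □

The throughput that the running time allows under heavy load is
$$\gamma=\liminf_{w\to\infty}w/\phi(w)\in[0,\infty].$$
Call the arc *hard* if $\gamma T>c$ and *soft* otherwise. A soft arc is *regular* if $w/\phi(w)<\gamma$ for all $w$.

An arc whose running time is bounded, as assumed in [16], is hard. In particular, a constant $\phi$ gives the point queue of Vickrey [22], with or without a signal. An arc with $\phi(w)=\alpha+\beta w$ and $\nu\equiv1/\beta$, where $\alpha,\beta>0$, is soft and regular. On such an arc, Lemma 2(c) gives $q=0$. By (4), the bracket in (5) equals $(s+\alpha)/\beta-\hat U(s/\beta)$, which is nondecreasing. Therefore $\theta(t)=t+\alpha+\beta x(t)$, which is the affine whole-link model of [7].

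## 3 Dynamic traffic assignment problems with a periodic horizon

Consider a directed network with a finite arc set $A$, where the data of arc $a$ carry the subscript $a$. Travelers belong to finitely many classes. Class $k$ has a volume $H^k>0$ per period and a nonempty set $P^k$ of simple paths, for example all those joining an OD pair. Paths of different classes are regarded as distinct. Let $P=\bigcup_kP^k$ and $H=\sum_kH^k$.

A class is of one of two kinds.

- A *scheduled* class has a given departure profile $h^k$ of volume $H^k$. For such a class, set $g_k=0$.
- A *flexible* class chooses its departure times and pays a schedule cost $g_k(t)$ for arriving at time $t$. We assume that $g_k$ is continuous and $T$-periodic, and that $(1-\eta)t+g_k(t)$ is nondecreasing for some $\eta\in(0,1]$, which we take to be the same for all classes.

The last assumption is the usual one that a minute of arriving early costs less than a minute of travel.

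A *periodic flow* consists of a profile $f_{p,i}$ for the inflow of each path $p$ into its $i$th arc, together with a periodic state $(u_a,\sigma_a)$ of each arc. It must satisfy three requirements:

1. $u_a$ is the sum of the profiles $f_{p,i}$ that enter $a$.
2. $f_{p,i+1}$ is the outflow of $f_{p,i}$.
3. The departure profiles $f_p=f_{p,1}$ meet the demand. That is, $\sum_{p\in P^k}f_p=h^k$ for a scheduled class and $\sum_{p\in P^k}|f_p|=H^k$ for a flexible class.

Let $\Theta_p$ be the composition of the maps $\theta_a$ along $p\in P^k$, and let
$$\psi_p(t)=\Theta_p(t)-t+g_k(\Theta_p(t)).$$
A periodic flow is a *user equilibrium* if, for all $p,p'\in P^k$ and almost every $t$ with $f_p(t)>0$,
$$\psi_p(t)\le\psi_{p'}(t').\tag{8}$$
Here $t'=t$ for a scheduled class, and $t'$ is arbitrary for a flexible class. When all classes are scheduled, a *system optimum* is a periodic flow that minimizes the total travel time
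$$Z=\sum_p\int_0^Tf_p(t)\,(\Theta_p(t)-t)\,dt=\sum_a\int_0^Tx_a(t)\,dt.$$
The two expressions agree by Fubini's theorem and periodicity.

A *static flow* is a vector $y\ge0$ with $\sum_{p\in P^k}y_p=H^k$ for all $k$. Its arc volumes are $Y_a=\sum_{p\ni a}y_p$. The condition of interest is the following.

> **(S)** Some static flow has $Y_a\le c_a$ on every hard arc and $Y_a<\gamma_aT$ on every soft arc.

We first construct equilibria in networks whose capacities may be exceeded at the price of a long delay. For an integer $j\ge1$ and $X\ge0$, let
$$\nu_a^j[X]=(1-1/j)\,\nu_a+\frac{\max\{c_a,X\}-(1-1/j)c_a}{T}.$$
This profile has volume $\max\{c_a,X\}$ and is at least $c_a/(jT)$ everywhere. For $X\le|P|H$, it is at most $\bar\nu=2\max_a\sup\nu_a+|P|H/T$. Fix $R>\bar\nu/\eta$, and let $m$ be the sum of $R$ and the profiles $h^k$ of the scheduled classes.

**Lemma 3** *For each $j$, there is a user equilibrium for the running times $\min\{\phi_a,j\}$ and the capacities $\nu_a^j[X_a]$, where the $X_a$ are its own arc volumes. Its profiles $f_{p,i}$ are bounded by $m$, and $D_a\ge jT$ whenever $X_a>c_a$.*

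*Proof* Let $\mathcal K$ be the set of triples $(f,x,q)$ with the following properties.

- Each $f_{p,i}$ is a profile with $f_{p,i}\le m$ and $|f_{p,i}|\le H$. The departure profiles meet the demand, and those of flexible classes are at most $R$.
- Each $x_a$ is $T$-periodic with $0\le x_a\le|P|H(j/T+j+2)$, and $|x_a(t')-x_a(t)|\le(|P|+1)\int_t^{t'}m$ for $t\le t'$.
- Each $q_a$ lies in $[0,j]$.

No consistency between the components is required. When profiles are identified with their cumulatives on $[0,T]$, the set $\mathcal K$ is a nonempty compact convex subset of a Banach space.

Given a point of $\mathcal K$, let $u_a$ be the sum of the profiles entering $a$, and let $X_a=|u_a|$. Define $\sigma_a$ by (5), using the capacity $\nu_a^j[X_a]$, the function $d=\min\{\phi_a(x_a),j\}$ and the number $q_a$. It satisfies (2), because the volume of this capacity is at least $X_a$. Moreover,
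$$t<\theta_a(t)\le t+j+(j+1)T.$$
Since the capacity is bounded away from zero, $\theta_a$ and $\psi_p$ are continuous and depend continuously on the point.

Associate with the point all triples $(f',x',q')$ obtained as follows.

- $f'_{p,i+1}$ is the outflow of $f_{p,i}$, and $x'_a$ is the load of $(u_a,\sigma_a)$.
- The departure profiles $f'_p$ minimize $\sum_p\int_0^T\psi_pf_p'$ among those allowed in $\mathcal K$.
- $q'_a$ maximizes $q'_a(X_a-c_a)$ over $[0,j]$.

These triples lie in $\mathcal K$ by (4) and the bounds on $\theta_a$ and on the capacity. They form a nonempty convex set. The correspondence has a closed graph by (F2) and the joint continuity of the two objectives. The Kakutani–Fan–Glicksberg theorem [8] states that such a correspondence on a nonempty compact convex set has a fixed point.

At a fixed point, $x_a$ is the true load. If $q_a>0$, then $X_a\ge c_a$, so $X_a$ equals the volume of the capacity in use. By Lemma 1, we have a periodic flow. If $X_a>c_a$, then $q_a=j$ and hence $D_a\ge jT$. The minimization gives (8) for every scheduled class.

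For a flexible class, the minimization gives a level $v$ such that, almost everywhere, $f_p=R$ on $\{\psi_p<v\}$ and $f_p=0$ on $\{\psi_p>v\}$. As in [9], it remains to remove the artificial bound $R$. Let $[t,t']$ be a nondegenerate interval in $\{\psi_p<v\}$. Cars leave path $p$ at a rate of at most $\bar\nu$, so $R(t'-t)\le\bar\nu(\Theta_p(t')-\Theta_p(t))$. Consequently,
$$\psi_p(t')-\psi_p(t)\ge(\eta R/\bar\nu-1)(t'-t)>0 .$$
If the open set $\{\psi_p<v\}$ were nonempty, it would contain a minimizer of the periodic function $\psi_p$. That is impossible at a point around which $\psi_p$ is strictly increasing. Hence $\psi_p\ge v$ everywhere for all paths of the class, and (8) holds. □

The next lemma says that the arc volumes of an equilibrium satisfy a static equilibrium inequality up to an error of one period per arc. Let $\Gamma=\sum_kH^k(\max g_k-\min g_k)$.

**Lemma 4** *For every user equilibrium and every static flow $y$,*
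$$\sum_aX_aD_a\le Z\le\sum_aY_a(D_a+T)+\Gamma .$$

*Proof* The first inequality follows from the definition of $D_a$. By (8) and Lemma 2(a), the travel time of almost every traveler of class $k$ is at most $\sum_{a\in p'}(D_a+T)+\max g_k-\min g_k$ for each $p'\in P^k$. Averaging with weights $y_{p'}/H^k$ and summing over travelers gives the second. □

**Theorem 1**

(a) *If* (S) *holds, a periodic user equilibrium exists. If, in addition, all classes are scheduled, a periodic system optimum exists.*

(b) *If every soft arc is regular and a periodic flow exists, then* (S) *holds.*

*In particular, when all running times are bounded, a periodic user equilibrium exists if and only if some static flow satisfies $Y_a\le c_a$ on every arc.*

*Proof* For (b), take $y_p=|f_p|$ and apply Lemmas 1 and 2(c). For (a), fix a static flow as in (S). We use a superscript $j$ for the equilibrium of Lemma 3 and for its capacities.

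*Step 1: estimates independent of $j$.* Choose $\kappa_a$ with $c_a/T<\kappa_a<\gamma_a$ on hard arcs and $Y_a/T<\kappa_a<\gamma_a$ on soft arcs. Since $\kappa_a<\gamma_a$, there is an $\alpha_a$ with $\phi_a(w)\le\alpha_a+w/\kappa_a$ for all $w$. The truncated running times satisfy the same inequality.

On a hard arc, (6) shows that
$$X_a^j<c_a\quad\Longrightarrow\quad D_a^j\le D_a^0:=\frac{\alpha_a+3T}{1-c_a/(\kappa_aT)}.\tag{9}$$
Using $Y_a\le c_a$ when $X_a^j\ge c_a$, and (9) otherwise, we obtain
$$Y_aD_a^j\le X_a^jD_a^j-(X_a^j-c_a)^+D_a^j+Y_aD_a^0 .$$
On a soft arc, (6) always applies and gives
$$Y_aD_a^j\le\frac{Y_a}{\kappa_aT}X_a^jD_a^j+Y_a(\alpha_a+3T).$$
Substituting these inequalities in Lemma 4 yields a constant $L$, independent of $j$, such that
$$\sum_{a\text{ hard}}(X_a^j-c_a)^+D_a^j+\sum_{a\text{ soft}}\Big(1-\frac{Y_a}{\kappa_aT}\Big)X_a^jD_a^j\le L .$$
All terms are nonnegative. On a soft arc, $X_a^jD_a^j$ is therefore bounded, and so is $D_a^j$ by (6). Lemma 3 then implies that $X_a^j\le c_a$ for large $j$. On a hard arc, Lemma 3 gives $(X_a^j-c_a)^+\le L/(jT)$. Hence $C_a^j\to C_a$ locally uniformly on every arc.

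*Step 2: a limit modulo the period.* Let $n_a^j=\lfloor D_a^j/T\rfloor$ and $n^j(p)=\sum_{a\in p}n_a^j$. Pass to a subsequence along which

- all profiles converge;
- each $n_a^j$ is constant or tends to infinity;
- each difference $n^j(p)-n^j(p')$ is constant or tends to $+\infty$ or to $-\infty$.

Let $B$ be the set of arcs with $n_a^j\to\infty$. By Step 1, these arcs are hard. Put $\bar\sigma_a^j=\sigma_a^j-n_a^jc_a^j$. The corresponding exit maps $\bar\theta_a^j=\theta_a^j-n_a^jT$ satisfy $t\le\bar\theta_a^j(t)\le t+2T$. We show that a further subsequence of $\bar\sigma_a^j$ has a locally uniform limit $\bar\sigma_a$.

*Case 1:* $a\notin B$. The loads are bounded by Lemma 2(a), and they are equicontinuous. The numbers $q_a^j$ are bounded because $D_a^j\ge\lfloor q_a^j\rfloor T$. We may assume that both converge. The truncation of $\phi_a$ is eventually inactive, and (4) and (5) pass to the limit. The limit has $X_a\le c_a$, and $q_a=0$ if $X_a<c_a$. By Lemma 1, $(u_a,\bar\sigma_a+n_a^jc_a)$ is a periodic state of the original arc.

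*Case 2:* $a\in B$. By (9), $X_a^j=c_a^j$ for large $j$, so $\bar\sigma_a^j-U_a^j$ is a constant. These constants are bounded, and we may assume that they converge. In the limit, $X_a=c_a$ and $\bar\sigma_a-U_a$ is constant.

Let $\bar\theta_a$ be the exit map of $\bar\sigma_a$, and let $\bar\theta_a^-(t)=\min\{t':C_a(t')\ge\bar\sigma_a(t)\}$. If $t_j\to t$, every limit point $t'$ of $\bar\theta_a^j(t_j)$ satisfies $C_a(t')=\bar\sigma_a(t)$. Thus, in both cases,
$$\bar\theta_a^-(t)\le\liminf_j\bar\theta_a^j(t_j)\le\limsup_j\bar\theta_a^j(t_j)\le\bar\theta_a(t)\le\bar\theta_a^-(t)+T.\tag{10}$$
In particular, $t\le\bar\theta_a(t)\le t+3T$.

For $a\in B$ and a positive integer $n$, the function $\bar\sigma_a+nc_a$ satisfies (2) and (3). Its travel times lie in $[nT,(n+3)T]$, so its load is at most $(n+3)c_a$. The running time is therefore at most $\alpha_a+(n+3)c_a/\kappa_a$. Since $c_a<\kappa_aT$, this is less than $nT$ for large $n$, and then (1) holds as well.

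*Step 3: restoring finitely many periods.* Fix one large index $J$ of the subsequence and set
$$\sigma_a=\bar\sigma_a+n_a^Jc_a .$$
By Step 2, these functions give periodic states of the original arcs. By (F1) and (F2), they form a periodic flow together with the limit profiles.

Let bars denote the path quantities formed from the barred exit maps. Exit maps commute with translation by $T$, and $g_k$ is periodic. Hence
$$\psi_p^j=\bar\psi_p^j+Tn^j(p),\qquad\psi_p=\bar\psi_p+Tn^J(p),$$
where the barred costs are bounded uniformly in $j$ and $t$.

Consider two paths $p,p'$ of the same class. If $n^j(p)-n^j(p')\to+\infty$, then $p$ is unused for large $j$, so $f_p=0$. If the difference tends to $-\infty$, then (8) holds for all $t$ and $t'$ once $J$ is large enough.

Suppose that the difference is constant. Apply (10) along a path and use the monotonicity of the exit maps. This shows that, if $t_j\to t$, all limit points of $\bar\Theta_p^j(t_j)$ lie in $[\bar\Theta_p^-(t),\bar\Theta_p(t)]$, where $\bar\Theta_p^-$ is the composition of the maps $\bar\theta_a^-$. The maps $\bar\theta_a^-$ and $\bar\theta_a$ differ only on countably many level sets of $\bar\sigma_a$, and these carry no flow. By induction along $p$, it follows that $\bar\Theta_p^-(t)=\bar\Theta_p(t)$ for almost every $t$ with $f_p(t)>0$.

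Take such a $t$ in the support of $f_p$. Since $f_p^j\to f_p$, there are times $t_j\to t$ at which the $j$th equilibrium satisfies (8) for $p$. Then $\bar\psi_p^j(t_j)\to\bar\psi_p(t)$. Put $t_j'=t_j$ for a scheduled class and $t_j'=t'$ for a flexible class. Because $s+g_k(s)$ is continuous and nondecreasing in $s$,
$$\limsup_j\bar\psi_{p'}^j(t_j')\le\bar\psi_{p'}(t').$$
Passing to the limit in $\psi_p^j(t_j)\le\psi_{p'}^j(t_j')$ gives (8). The flow is a user equilibrium.

*Step 4: the system optimum.* Suppose that all classes are scheduled. Periodic flows exist by Step 3, so there is a minimizing sequence, and its profiles $f_{p,i}$ are bounded by $m$. The products $X_aD_a$ are bounded because their sum is at most $Z$. Applying (6) with any $0<\kappa<\min\{\gamma_a,c_a/T\}$ shows that $D_a$ is bounded. The argument of Case 1, with the original data throughout, gives a subsequence that converges to a periodic flow. The loads converge uniformly, so this flow minimizes $Z$. □

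Steps 2 and 3 cannot be replaced by a bound valid for all equilibria. A single point queue loaded exactly to capacity already has an equilibrium for every $q\ge0$.

Taking one path per class shows that prescribed route flows have a periodic FIFO loading whenever their volumes satisfy (S). In the present model, this removes the need for an acyclic subgraph as in [16].

## 4 Bounds for periodic user equilibria

When there is spare capacity, the static flow also controls the delay in every equilibrium.

**Corollary 1** *Consider any periodic user equilibrium and any static flow $y$.*

(a) *Let $0<\epsilon<1$. Suppose that every arc satisfies $\phi_a(w)\le\alpha_a+w/\kappa_a$ for all $w$, with $0<\kappa_aT\le c_a$ and $Y_a\le(1-\epsilon)\kappa_aT$. Then*
$$Z\le\frac1\epsilon\Big(\sum_aY_a(\alpha_a+4T)+\Gamma\Big).$$

(b) *Suppose that every arc is a point queue, with $\phi_a\equiv\tau_a$, and that $Y_a\le c_a$. Then*
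$$\sum_aX_a\tau_a\le\sum_aY_a(\tau_a+2T)+\Gamma .$$

*Proof* (a) By (6), $Y_aD_a\le(1-\epsilon)X_aD_a+Y_a(\alpha_a+3T)$. Lemma 4 then gives $Z\le(1-\epsilon)Z+\sum_aY_a(\alpha_a+4T)+\Gamma$.

(b) We have $D_a\ge\tau_a$. If $X_a<c_a$, then (1) is an equality at some time, so $D_a\le\tau_a+T$. Otherwise $Y_a\le X_a$. In both cases, $Y_a(D_a-\tau_a)\le X_a(D_a-\tau_a)+Y_aT$. Substituting in Lemma 4 proves the claim. □

Part (b) is most informative when $T$ is a signal cycle. Let $T\to0$ with scheduled classes and with fixed mean demands and capacities. Every limit point of the mean flows $X_a/T$ then solves the capacitated minimum cost multicommodity flow problem, which is the static model of Nesterov and de Palma [17].

Some restriction on the running times is needed for a criterion that involves only mean rates. If $w/\phi(w)$ rises to a peak and then falls, an arc with ample exit capacity can carry constant demand at the peak rate. The next result shows that it cannot carry every periodic demand with the same mean.

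**Proposition 1** *Let $\lambda>\limsup_{w\to\infty}w/\phi(w)$. For all sufficiently large $T$, there is an inflow of volume $\lambda T$ for which the arc has no periodic state, whatever its exit capacity.*

*Proof* Choose $\mu$ strictly between the limit superior and $\lambda$, and $b\ge0$ such that $w\le\mu\phi(w)+b$ for all $w$. Since $\phi(w)\to\infty$, the number $\ell=\inf\phi$ is positive. Concentrate the inflow of each period in an interval of length $\ell$.

Suppose that a periodic state exists, and consider the times $t_n$ in (7). Their steps are at least $\ell$, so each inflow interval meets at most two of the intervals $(t_{n-1},t_n)$. By (4), it accounts for at most two nonzero loads $x(t_n)$. Dividing (7) by $t_N$ and letting $N\to\infty$ gives $\lambda\le\mu+2b/T$, which fails for large $T$. □

Thus, when $w/\phi(w)$ converges, the number $\gamma_a$ in (S) cannot be replaced by a larger one that is independent of $T$.

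## 5 Computational complexity

On an acyclic subgraph, the periodic solution in [16] is constructed one arc at a time. The following theorem shows how different the problem becomes on networks with cycles, even when travelers have no choice to make.

**Theorem 2** *Given a symmetric two-player game with rational payoffs and a rational $\epsilon>0$, one can construct in polynomial time an instance with the following properties. All arcs are point queues with constant capacities, all classes are scheduled with one path and piecewise constant demand, and $X_a\le\epsilon c_a$ on every arc. The periodic flows correspond one-to-one to the symmetric Nash equilibria of the game. Consequently, finding a periodic flow is PPAD-hard.*

*Proof* By an affine change of payoffs, assume that the players minimize a cost matrix $M$ with entries in $[2,3]$. Through normalization, the symmetric equilibria correspond one-to-one to the vectors $\pi\ge0$ with $M\pi\ge\mathbf 1$ and $\pi^{\mathsf T}(M\pi-\mathbf 1)=0$. With $z_i=M_{ii}\pi_i$, these conditions read
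$$z_i=\max\Big\{0,\,1-\sum_{j\ne i}\frac{M_{ij}}{M_{jj}}z_j\Big\}.$$
Replace each index by three copies and divide each coefficient by three. Copies have the same right-hand side and hence the same value. We obtain an equivalent system
$$z_i=\max\Big\{0,\,1-\sum_{j=1}^nW_{ij}z_j\Big\},\qquad i=1,\dots,n,\tag{11}$$
with $W_{ii}=0$ and $0\le W_{ij}\le1/2$.

Let $S_i=\sum_jW_{ij}\le n/2$. For $l=1,\dots,n$, let $b_l=n+3l-1$, $t_l=1+(l-1)/n$ and $I_l=[t_l,t_l+1/n)$. Take $T=\max\{30n,8n/\epsilon\}$.

The network has disjoint arcs $e_1,\dots,e_n$, called *gates*, each with capacity 1 and running time 1. Whenever $W_{li}>0$, a *connector* $e_{il}$ leads from the head of $e_i$ to the tail of $e_l$. It has capacity $W_{li}$ and running time $T-b_l$. The classes and their departure rates, repeated with period $T$, are as follows.

- For each connector, *platoon* $(i,l)$ follows $e_i,e_{il},e_l$ and departs at rate $3nW_{li}$ during $I_l$.
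- A local class uses only $e_i$. It departs at rate $n+3-S_i$ during $[-1,0)$ and at rate $3n-3nW_{li}-S_i>0$ during each $I_l$.
- A local class uses only $e_{il}$. It departs at rate $(b_l+1)W_{li}$ during $[-1,0)$.

On every arc, the volume divided by the capacity rate is at most $8n$. Hence $X_a\le\epsilon c_a$ and $X_a<c_a$. By (5), each arc may be viewed as a bottleneck followed by its running time, and no car waits longer than $8n$ at a bottleneck.

Consider any periodic flow. Platoon $(i,l)$ enters its connector within $[2,11n]$, so that queue has cleared by time $19n$ and is empty at time $-1$ modulo $T$. The local class occupies the bottleneck during exactly $[-1,b_l]$, ahead of the platoon. The platoon therefore enters $e_l$ within $[0,19n]$ modulo $T$. It follows that every gate also has an empty queue at time $-1$. The local class then keeps the gate busy until at least time 2, so
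$$\theta_{e_i}(t)=\int_{-1}^tu_{e_i}(s)\,ds\qquad\text{for }1\le t\le2.\tag{12}$$

The connectors feed $e_i$ at a total rate of at most $S_i$, so $u_{e_i}\le3n$ on $[1,2]$. By (12), platoon $(i,l)$ leaves the gate at a rate of at least $W_{li}$, starting at time $\theta_{e_i}(t_l)$. Its volume is $3W_{li}$. It thus passes the bottleneck of its connector at rate $W_{li}$ for three units of time, starting at $\max\{b_l,\theta_{e_i}(t_l)\}$. Modulo $T$, it enters $e_l$ at this rate during $[z_{il},z_{il}+3]$, where
$$z_{il}=\max\{0,\theta_{e_i}(t_l)-b_l\}.$$
Equation (12) gives $\theta_{e_i}(t_l)\le n+3+3(l-1)=b_l+1$, so $z_{il}\le1$. Every platoon arriving at a gate is therefore active throughout $[1,2]$, and $u_{e_i}=3n$ there. Applying (12) again yields
$$\theta_{e_i}(t_l)=b_l+1-\sum_{j:W_{ij}>0}W_{ij}z_{ji}.$$
Hence $z_i:=\max\{0,\theta_{e_i}(t_l)-b_l\}$ does not depend on $l$, and $z$ solves (11).

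Conversely, let $z$ solve (11), and let each platoon $(j,i)$ enter $e_i$ at rate $W_{ij}$ during $[z_j,z_j+3]$. By Lemma 1, this determines the states of the gates and then those of the connectors. The computation above shows that the connectors reproduce the assumed arrivals. Each solution of (11) thus arises from exactly one periodic flow.

The solution can be read from the numbers $\theta_{e_i}(1)$, and a rational solution gives a flow with rational piecewise linear cumulatives of polynomial size. Finding a Nash equilibrium of a two-player game is PPAD-hard [4], and it reduces to finding a symmetric equilibrium of a symmetric game (see [19]). This proves the last assertion. □

For example, the $N\times N$ cost matrix with 2 on the diagonal and 3 elsewhere has one symmetric equilibrium for each nonempty support. The corresponding network has exactly $2^N-1$ periodic flows, all with the same routes and departure rates. This contrasts with the uniqueness that holds for fixed turning proportions [15].

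## 6 Conclusion

This paper gives an exact existence condition for periodic dynamic traffic assignment in FIFO networks without spillback whose arcs are hard or regular. These include arcs with bounded running times, signalized point queues and affine whole-link arcs. A user equilibrium exists, with route and departure time choice, precisely when the totals over one period are statically feasible in the sense of (S). For given departure times, the same is true of a system optimum.

Whether a periodic solution exists can therefore be decided by linear programming. On a network with cycles, however, periodicity need not determine the cars present at time zero, and computing a consistent choice of them is PPAD-hard. Finding an existence condition for networks with spillback remains open.
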